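# Efficient Approximation of Optimization Queries with Half of the Constraints Kept Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

An index for OPAC (*optimization under parametric aggregation constraints*) queries returns sets of tuples that may violate every constraint of the query by a factor $1+\epsilon$. We ask which constraints can be promised to hold exactly, at a cost polynomial in the size of the relation and the reciprocals of the error parameters. For any fixed number $n$ of SUM constraints on non-negative attributes, we construct such an index whose answers meet at least $\lceil n/2\rceil$ constraints exactly. Upper bounds, lower bounds and key constraints may be mixed. Indices with this property were known to exist, but the existence proof gives no efficient construction.

More generally, we classify all monotone guarantees of exactness. A guarantee can be given if, whenever the constraints and the objective are split into two groups, exactness on one of the groups fulfills it. Otherwise, for every nontrivial query type and errors inversely proportional to the size of the relation, exponentially many answers must be stored and a single query is NP-hard. The main tool is an algorithm that dominates all paths of an acyclic graph in a majority of a fixed number of weights. The exponents of our polynomials are large, and the results are theoretical.

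## 1 Introduction

Guha, Gunopulos, Koudas, Srivastava and Vlachos [8] introduced OPAC queries. Such a query asks for a set of tuples that optimizes one aggregate subject to bounds on others, and the bounds are supplied at query time. Their index stores polynomially many sets. In exchange, it relaxes each bound by a factor $1+\epsilon$ and the objective by a factor $1+\epsilon'$. To a user, however, exceeding one limit slightly is quite different from exceeding all of them.

**Example 1** A manufacturer must choose one offer for each part in Figure 1. It maximizes profit, with limits of 20 on total weight, volume and power. The only feasible choice is $\{t_1,t_3\}$. With $\epsilon=0.1$, an index may return $\{t_2,t_3\}$, which breaks all three limits. The answer $\{t_1,t_4\}$ is within the same tolerance and breaks only one. ■

| Tuple | Part | Weight | Volume | Power | Profit |
|---|---|---|---|---|---|
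| $t_1$ | frame | 10 | 10 | 10 | 50 |
| $t_2$ | frame | 11 | 11 | 11 | 60 |
| $t_3$ | motor | 10 | 10 | 10 | 50 |
| $t_4$ | motor | 12 | 9 | 10 | 55 |

Figure 1: A relation with key attribute Part

One designated limit can be kept exact by known methods [9], and two designated limits cannot in general. This leaves promises such as "two of the three limits hold, though we do not say in advance which". Bazgan et al. [2] proved that small families of solutions with such majority properties exist. Their proof selects dominating sets in tournaments with exponentially many vertices. We know of no earlier efficient construction for the problems considered here, even for two limits out of three.

For a fixed number of attributes, we make the following contributions:

- We give a polynomial-time algorithm for the following task. Given an acyclic graph with $d$ integer weights per arc, list paths so that every path is matched or beaten by a listed one in at least $\lceil d/2\rceil$ weights. The weights are written in binary and may have either sign (Theorem 1).
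- We determine which monotone guarantees of exactness an OPAC index of fully polynomial cost can give (Theorems 3 and 4). A single index serves all attainable guarantees, so the user may choose one at query time.
- We apply the algorithm to multiobjective shortest paths and to scheduling. With a fixed number $m\ge2$ of unrelated machines and hard deadlines, one can come within $\lfloor m/2\rfloor$ of the largest number of schedulable jobs in polynomial time. Any smaller loss is NP-hard.

Section 2 gives definitions and Section 3 states the problems. Section 4 presents and analyzes the construction. Section 5 contains the lower bound and the applications. Section 6 discusses related work, and Section 7 concludes.

## 2 Definitions

Let $R(A_1,\dots,A_n,P)$ have $N$ tuples, with integer values in $[0,D]$, where $D\ge2$. For $S\subseteq R$, let $a_i(S)$ be the sum of $A_i$ over $S$, and let $a_0(S)$ be the sum of $P$. We call $C=\{0,\dots,n\}$ the set of *criteria* and put $d=n+1$. Throughout, $n$ is fixed.

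A *query type* assigns a sign $\sigma_i\in\{+1,-1\}$ to each criterion. A *query* supplies $c_1,\dots,c_n$. It asks for a set $S$ that minimizes $\sigma_0a_0(S)$ subject to $\sigma_ia_i(S)\le\sigma_ic_i$ for $1\le i\le n$. The case treated in [8] has $\sigma_0=-1$ and all other signs $+1$.

We also allow structural restrictions on $S$.

**Definition 1 (Selection Graph)** A selection graph is a directed acyclic graph $G$ with distinct nodes $s$ and $t$. Parallel arcs are allowed. Each arc carries one tuple or is blank, and no path carries a tuple twice. A set is *admissible* if it is the set of tuples on some $s$–$t$ path. We write $|G|$ for the number of nodes plus arcs. ■

A chain with two parallel arcs per tuple, one of them blank, makes every set admissible. A chain with one bundle of parallel arcs per key value expresses "exactly one tuple per key". Adding a blank arc to each bundle gives "at most one". In these cases $|G|=O(N)$. An arc inherits the values of its tuple, and a blank arc has value zero.

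**Definition 2 (Exact and Approximate Criteria)** Consider a feasible query, and let $c_0$ be its optimal value of $a_0$. Let $\epsilon,\epsilon'\in(0,1]$, and put $\epsilon_0=\epsilon'$ and $\epsilon_i=\epsilon$ for $i\ge1$. A set $T$ meets criterion $i$ *exactly* if $\sigma_ia_i(T)\le\sigma_ic_i$. It meets it *approximately* if

- $a_i(T)\le(1+\epsilon_i)c_i$, when $\sigma_i=+1$;
- $(1+\epsilon_i)a_i(T)\ge c_i$, when $\sigma_i=-1$.

An admissible set that meets all criteria approximately is *$\epsilon,\epsilon'$-accurate*. ■

**Definition 3 (Guarantee)** A guarantee is a nonempty family $\mathcal W$ of subsets of $C$ that is closed under taking supersets. An answer is *$\mathcal W$-exact* if the set of criteria it meets exactly belongs to $\mathcal W$. The guarantee is *strong* if, for every $I\subseteq C$, it contains $I$ or $C\setminus I$. ■

The word "strong" is borrowed from the theory of simple games.

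**Example 2** "At least $h$ of the $n$ constraints" is strong exactly when $h\le\lceil n/2\rceil$. For any non-negative priorities on the criteria, "at least half of the total priority" is strong. For $n=2$, so is "both constraints, or else one constraint and the objective". The guarantee "constraints 1 and 2" is not strong. ■

## 3 Problem Statement

**Problem 1 (Partially Exact Query Answering)** Given $R$, $G$, a query type, $\epsilon$, $\epsilon'$ and $\mathcal W$, build an index that returns an $\epsilon,\epsilon'$-accurate, $\mathcal W$-exact answer to every feasible query. The construction time should be polynomial in $|G|$, $\log D$, $1/\epsilon$ and $1/\epsilon'$. ■

We reduce this to a problem that involves no approximation. Let each arc $e$ of an acyclic graph have integer weights $w_i(e)\in[-D,D]$ for $i\in C$. The weight of a path is the sum over its arcs.

**Definition 4 (Domination)** An $s$–$t$ path $Y$ *$\mathcal W$-dominates* an $s$–$t$ path $X$ if $\{i: w_i(Y)\le w_i(X)\}\in\mathcal W$. ■

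**Problem 2 (Dominating All Paths)** Given the weighted graph and a strong guarantee $\mathcal W$, compute a family of $s$–$t$ paths such that every $s$–$t$ path is $\mathcal W$-dominated by a member of the family. ■

Two difficulties arise. Domination is not transitive, so the usual pruning of dominated partial solutions is unsound. Also, deciding whether some path meets two given bounds is NP-hard, so we cannot simply search for a path that is still undominated.

## 4 Efficient Construction of Partially Exact Answers

The construction rests on an exchange. Suppose two paths share some nodes and swap some of the pieces between those nodes. One path then changes by a vector $z$ and the other by $-z$. If $\mathcal W$ is strong, one of the two is dominated by its modified version.

If every coordinate of $z$ is large, this can be detected from rounded weights. Two paths that both remain undominated must therefore have nearly equal partial sums, in some coordinate, on most pieces. So a single undominated candidate tells us where to look for the partial sums of all the others. We use this information to double the precision repeatedly while keeping the dynamic program small.

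### 4.1 Preprocessing

We begin with Problem 2. Let $\ell$ be the number of nodes, and set
$$\lambda=\lceil\log_2D\rceil,\qquad K=d^2,\qquad k=2dK+1,\qquad B=10Kk\ell .$$

**Precisions.** A *precision* is a vector $u\in\{1,2,4,\dots,2^\lambda\}^C$. It defines rounded weights $r_i(e)=u_i\lfloor w_i(e)/u_i\rfloor$. Every path $\pi$ satisfies
$$r_i(\pi)\le w_i(\pi)\le r_i(\pi)+\ell(u_i-1).\tag{1}$$

**States.** The algorithm maintains a growing set $\Lambda$ of integers, the *pool*. It runs one round for each precision. At the start of a round it forms the set $\Sigma$ of all sums of $2K$ elements of $\Lambda$, with repetition allowed. The set $\Sigma$ stays fixed during the round.

A *state* is a pair $(v,y)$, where $v$ is a node and each $y_i$ is a multiple of $u_i$ within distance $Bu_i$ of $\Sigma$. For each arc $e=(v,v')$, the *state graph* has an arc from $(v,y)$ to $(v',y+r(e))$ whenever both are states.

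An $s$–$t$ path is *tracked* in the round if, for each of its prefixes $\pi$, the last node of $\pi$ together with $r(\pi)$ is a state.

**Traces.** A *checkpoint sequence* $\bar v$ consists of distinct nodes $s=v_0,v_1,\dots,v_q=t$ with $q\le k$. A *trace* over $\bar v$ is a sequence of vectors $\alpha=(\alpha^0,\dots,\alpha^q)$ such that $\alpha^0=0$, each $(v_j,\alpha^j)$ is a state, and each of these states is reachable from the previous one.

For each $j\ge1$ we fix one connecting path in the state graph. Its projection to the original graph is the $j$-th *piece* of $\alpha$, and has rounded weight $\alpha^j-\alpha^{j-1}$. A tracked path through the nodes of $\bar v$, in that order, defines a trace, namely the rounded weights of its prefixes ending at these nodes.

**Hybrids.** Let $\alpha,\beta$ be traces over the same $\bar v$, possibly equal, and let $J\subseteq\{1,\dots,q\}$. The *hybrid* $Y(\alpha,\beta,J)$ is the $s$–$t$ path that uses the $j$-th piece of $\alpha$ for $j\in J$ and the $j$-th piece of $\beta$ otherwise. Put
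$$z^j=(\alpha^j-\alpha^{j-1})-(\beta^j-\beta^{j-1}),\qquad z(J)=\sum_{j\in J}z^j .$$
Then
$$r\big(Y(\alpha,\beta,J)\big)=\beta^q+z(J),\qquad r\big(Y(\beta,\alpha,J)\big)=\alpha^q-z(J).\tag{2}$$

A trace $\gamma$ over $\bar v$ is *beaten* if some hybrid $Y$ over $\bar v$ has $\{i:w_i(Y)\le\gamma^q_i\}\in\mathcal W$. By (1), such a $Y$ dominates every path whose trace is $\gamma$.

**Observation 1** *Let $\mathcal W$ be strong. If $|z_i(J)|\ge\ell u_i$ for every $i$ with $u_i>1$, then $\alpha$ or $\beta$ is beaten.*

**Proof:** Let $I=\{i:z_i(J)\le0\}$. For $i\in I$ we have $z_i(J)+\ell(u_i-1)\le0$, whether or not $u_i=1$. So (1) and (2) give $w_i(Y(\alpha,\beta,J))\le\beta_i^q$. In the same way, $w_i(Y(\beta,\alpha,J))\le\alpha_i^q$ for $i\notin I$. One of $I$ and $C\setminus I$ belongs to $\mathcal W$. ■

**Example 3** Let $d=3$ and $u=(1,1,1)$, and let $\mathcal W$ be the majority guarantee. Suppose $\alpha$ has pieces of weights $(1,9,2)$ and $(7,0,5)$, and $\beta$ has pieces of weights $(6,2,6)$ and $(1,6,0)$. The total $(7,8,6)$ of $\beta$ is below that of $\alpha$ in every coordinate. Nevertheless $\beta$ is beaten, by the hybrid with $J=\{1\}$, which has weight $(2,15,2)$. ■

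Figure 2 shows the algorithm. Line (7) chooses at most one trace for each checkpoint sequence, however large the state graph is. This is what keeps the pool small.

> Algorithm **GenerateDominators**
>
> (1) $\mathcal F:=\emptyset$; $\Lambda:=\{0\}\cup\{w_i(e): e\text{ an arc},\ i\in C\}$
>
> (2) for each precision $u$, in non-increasing order of $\prod_i u_i$
>
> (3) &emsp; $\Sigma:=$ the sums of $2K$ elements of $\Lambda$
>
> (4) &emsp; build the state graph for $u$ and $\Sigma$
>
> (5) &emsp; for each checkpoint sequence $\bar v$
>
> (6) &emsp;&emsp; add all hybrids over $\bar v$ to $\mathcal F$
>
> (7) &emsp;&emsp; if some trace over $\bar v$ is not beaten, choose one such trace $\alpha$ as the *pivot*, and add $\alpha_i^{j'}-\alpha_i^{j}$ to $\Lambda$ for all $j<j'$ and $i\in C$
>
> (8) return $\mathcal F$

Figure 2: Algorithm *GenerateDominators*

**Cells.** For Problem 1, we first divide the paths of $G$ into cells by standard rounding. Let $\delta=\min(\epsilon,\epsilon')$. Consider each vector $M$ in which every $M_i$ is the value $a_i(e)$ of some arc. Delete the arcs that have $a_i(e)>M_i$ for some $i$. On the remaining arcs put
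$$\tau_i(e)=\left\lfloor \frac{2\ell\, a_i(e)}{\delta M_i}\right\rfloor ,$$
with $\tau_i(e)=0$ if $M_i=0$. The $\tau$-weight of any path lies in $Z=\{0,\dots,\lfloor2\ell^2/\delta\rfloor\}^C$.

For $\bar\tau\in Z$, the *cell* $G_{M,\bar\tau}$ is the acyclic graph on the pairs $(v,y)$ with $y\in Z$. Each remaining arc $e=(v,v')$ leads from $(v,y)$ to $(v',y+\tau(e))$, when the latter is a node. The source is $(s,0)$ and the sink is $(t,\bar\tau)$. Paths from source to sink correspond to the remaining $s$–$t$ paths of $G$ with $\tau$-weight $\bar\tau$.

We run *GenerateDominators* on every cell with weights $w_i=\sigma_ia_i$. The index stores the tuple sets of all paths returned.

### 4.2 Query Answering

Each stored set $T$ is a point $(a_1(T),\dots,a_n(T))$ in a range tree. Each node of the tree records the best objective value below it.

Suppose the objective is maximized. For each $I\in\mathcal W$, one range query finds the most profitable stored set $T_I$ that meets the constraints in $I$ exactly and the other constraints approximately, if there is one. Its *score* is $a_0(T_I)$ if $0\in I$, and $(1+\epsilon')a_0(T_I)$ otherwise. We return a pointer to the set with the highest score.

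For minimization, $T_I$ is the cheapest such set. Its score is $a_0(T_I)$ if $0\in I$, and $a_0(T_I)/(1+\epsilon')$ otherwise. The lowest score wins.

In either case a query takes $O(\log^n F)$ comparisons, where $F$ is the number of stored sets.

### 4.3 Correctness and Completeness

To apply Observation 1 we need one set $J$ that works for all coordinates at once. Erdős's argument for the Littlewood–Offord problem [5] supplies it.

**Lemma 1** *Let $z^1,\dots,z^q\in\mathbb R^C$ and $C'\subseteq C$. Suppose that for each $i\in C'$ there is a number $\theta_i>0$ such that $|z_i^j|\ge2\theta_i$ for at least $K$ indices $j$. Then some $J$ has $|z_i(J)|\ge\theta_i$ for all $i\in C'$.*

**Proof:** Choose $J$ uniformly at random. Fix $i\in C'$ and $K$ of the stated indices, and condition on the choices for all other indices. For each of the $K$ indices, call a choice *high* if it is the one that makes $z_i(J)$ larger.

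Changing a choice from low to high raises $z_i(J)$ by at least $2\theta_i$. Hence the sets of high choices for which $|z_i(J)|<\theta_i$ form an antichain. By Sperner's theorem, this event has probability at most
$$2^{-K}\binom{K}{\lfloor K/2\rfloor}\le (K+1)^{-1/2}<1/d .$$
A union bound over $C'$ completes the proof. ■

The next lemma is the main step.

**Lemma 2** *Let $\mathcal W$ be strong, and let $X$ be an $s$–$t$ path that no path in the final family $\mathcal F$ dominates. If $X$ is tracked in round $u$, then there is an $i$ with $u_i>1$ such that $X$ is tracked in round $u'$, where $u'$ is $u$ with $u_i$ halved.*

**Proof:** Let $\Lambda$ denote the pool at the end of round $u$, and let $C'=\{i:u_i>1\}$. Call a contiguous subpath $\pi$ of $X$ *$i$-new* if $r_i(\pi)$ is at distance at least $2k\ell u_i$ from $\Lambda$. An empty subpath is never new, because $0\in\Lambda$.

We first show that, for some $i\in C'$, the path $X$ does not contain $K$ arc-disjoint $i$-new subpaths.

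Suppose otherwise; this includes the case $C'=\emptyset$. Choose $K$ such subpaths for every $i\in C'$. Let $\bar v$ list $s$, $t$ and all their endpoints, without repetition and in their order along $X$. Then $q\le2dK+1=k$, so $\bar v$ is a checkpoint sequence.

The trace $\beta$ of $X$ over $\bar v$ is not beaten, since $X$ is not dominated. Line (7) therefore chose a pivot $\alpha$ over $\bar v$, which is not beaten either.

Consider a chosen $i$-new subpath, running from $v_j$ to $v_{j'}$. Its rounded weight in coordinate $i$ is $\beta_i^{j'}-\beta_i^j$, whereas $\alpha_i^{j'}-\alpha_i^j\in\Lambda$. Thus
$$\big|z_i^{j+1}+\dots+z_i^{j'}\big|\ge2k\ell u_i .$$
The sum has at most $k$ terms, so one of them has absolute value at least $2\ell u_i$. Arc-disjoint subpaths give distinct terms.

Lemma 1 now applies with $\theta_i=\ell u_i$. By Observation 1, $\alpha$ or $\beta$ is beaten, a contradiction.

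So fix $i\in C'$ for which $X$ does not contain $K$ arc-disjoint $i$-new subpaths. Take the shortest initial part of $X$ that contains an $i$-new subpath, and mark its last arc. Repeat on the rest of $X$ as long as possible. The parts are arc-disjoint, so fewer than $K$ arcs are marked. By the minimality of the parts, no subpath that avoids the marked arcs is $i$-new.

Every prefix $\pi$ of $X$ is therefore a concatenation of at most $K$ subpaths that are not $i$-new and fewer than $K$ single arcs. Each of these has $r_i$-weight within $2k\ell u_i$ of $\Lambda$. For a single arc $e$ this holds because $w_i(e)\in\Lambda$. Since $0\in\Lambda$, the number $r_i(\pi)$ is within $4Kk\ell u_i$ of a sum of exactly $2K$ elements of $\Lambda$.

Round $u'$ comes after round $u$, so this sum belongs to the set $\Sigma$ of round $u'$. Let $r'$ be the rounding in that round. By (1), $|r_i'(\pi)-r_i(\pi)|\le\ell u_i$. Hence the distance from $r_i'(\pi)$ to $\Sigma$ is at most
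$$(4Kk+1)\ell u_i\le 5Kk\ell u_i=Bu_i' .$$
In every other coordinate the precision and the rounding are unchanged, and $\Sigma$ has only grown. So $X$ is tracked in round $u'$. ■

**Theorem 1** *For every strong guarantee, GenerateDominators solves Problem 2. On a graph $G$, its running time and the size of its output are $(|G|+\log D)^{O(d^9)}$.*

**Proof:** In the first round $u_i=2^\lambda\ge D$ for all $i$. Every prefix $\pi$ then has $|r_i(\pi)|\le\ell u_i\le Bu_i$, and $0\in\Sigma$. So every $s$–$t$ path is tracked.

If some path were not dominated by the output, Lemma 2 would give an infinite sequence of precisions with decreasing products. This is impossible.

For the running time, put $L=|G|+\lambda$. There are $(\lambda+1)^d$ rounds and at most $k\ell^k$ checkpoint sequences in each. Every sequence adds at most $d(k+1)^2$ numbers to the pool. Since $k=O(d^3)$, we have $|\Lambda|\le L^{O(d^3)}$ at all times. It follows that

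- $|\Sigma|\le|\Lambda|^{2K}\le L^{O(d^5)}$;
- each round has at most $\ell\,\big((2B+1)|\Sigma|\big)^d\le L^{O(d^6)}$ states;
- each round has at most $L^{O(d^9)}$ traces and hybrids.

Traces and their pieces are found by graph search. Line (7) compares every trace with every hybrid. Each element of the pool is the weight or rounded weight of a path, so all numbers have polynomial length. ■

**Theorem 2** *Let $G$ be acyclic, with integer arc values $a_i(e)\in[0,D]$ and signs $\sigma_i$ for $i\in C$. Let $\mathcal W$ be strong and $\delta\in(0,1]$. In time $(|G|\log D/\delta)^{O(d^{10})}$, the preprocessing of Section 4.1 produces a family of $s$–$t$ paths with the following property. For every $s$–$t$ path $X$, some member $Y$ satisfies*
$$\frac{a_i(X)}{1+\delta}\le a_i(Y)\le(1+\delta)a_i(X)\ \text{ for all } i,\qquad \{i:\sigma_ia_i(Y)\le\sigma_ia_i(X)\}\in\mathcal W .$$

**Proof:** Take $M_i=\max_{e\in X}a_i(e)$ and $\bar\tau=\tau(X)$. Then $X$ lies in the cell $G_{M,\bar\tau}$. Theorem 1 gives a stored path $Y$ of that cell with the second property. Since $\tau(Y)=\tau(X)$,
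$$|a_i(Y)-a_i(X)|\le\ell\cdot\frac{\delta M_i}{2\ell}\le\frac\delta2\,a_i(X).$$
This gives the first property, because $1-\delta/2\ge1/(1+\delta)$.

The number of cells and the size of each cell are $(|G|/\delta)^{O(d)}$. The time bound follows from Theorem 1. ■

**Theorem 3** *For fixed $n$, Problem 1 is solvable for every query type and every strong guarantee. The query time is polylogarithmic in the size of the index. One index of polynomial size and construction time serves all strong guarantees.*

**Proof:** We treat maximization; minimization is symmetric. Let $S$ be optimal for the query. Apply Theorem 2 to a path carrying $S$. This gives a stored set $T$ and a set $I\in\mathcal W$ such that $T$ meets the criteria in $I$ exactly and all criteria approximately. Thus $T_I$ exists and has score at least $c_0$.

The returned set $T_{I'}$ therefore has score at least $c_0$. If $0\in I'$, its profit is at least $c_0$. Otherwise its profit is at least $c_0/(1+\epsilon')$. By its definition, it meets the constraints in $I'$ exactly and the others approximately. So it is accurate and $\mathcal W$-exact.

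For fixed $n$ there are only constantly many guarantees. We may store the union of the families built for all the strong ones. ■

## 5 Limits and Applications

### 5.1 Guarantees that cannot be given

Call a query type *nontrivial* if both signs occur. If all signs agree and every set is admissible, then $\emptyset$ or $R$ is optimal for every feasible query.

**Theorem 4** *Fix a nontrivial query type and a guarantee $\mathcal W$ that is not strong. Let every set be admissible, let $\epsilon=\epsilon'=1/(2N)$, and require accurate, $\mathcal W$-exact answers. Then:*

*(a) On some relation with $\log D=O(N)$, an index that returns stored sets must store all $2^N$ sets.*

*(b) Answering a single feasible query is NP-hard.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no data structure of polynomial size answers queries in polynomial time, even with unlimited preprocessing.*

**Proof:** Choose $I$ such that neither $I$ nor $C\setminus I$ is in $\mathcal W$. Put $\chi_i=+1$ for $i\in I$ and $\chi_i=-1$ otherwise.

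Given positive integers $b_1,\dots,b_N$, let $H=8\sum_jb_j$. Give tuple $j$ the values $H+\sigma_i\chi_ib_j$ for $i\in C$. Write $b(T)$ for the sum of the $b_j$ over $T$. For integers $h$ and $g$, put $e_i=hH+\sigma_i\chi_ig$, and consider the query with $c_i=e_i$ for $i\ge1$.

Suppose some $S$ has $|S|=h$ and $b(S)=g$. We claim that every valid answer $T$ has $b(T)=g$.

The set $S$ is feasible and $a_0(S)=e_0$. So the optimum is at least as good as $e_0$, and each criterion met by $T$, exactly or approximately, is met in the same sense with respect to $e_i$. Moreover, $a_i(T)$ is within $H/8$ of $|T|H$, and $e_i$ is within $H/8$ of $hH$.

A criterion with sign $+1$ now gives
$$|T|\le h+\epsilon h+(2+\epsilon)/8<h+1 .$$
A criterion with sign $-1$ gives $h<|T|+1$ in the same way. Hence $|T|=h$.

Consequently, $T$ can meet criterion $i$ exactly only if $\chi_i(b(T)-g)\le0$. If $b(T)\ne g$, the criteria met exactly all lie in $I$ or all lie in $C\setminus I$. Then $T$ is not $\mathcal W$-exact. This proves the claim.

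For (a), take $b_j=2^j$. Every set $S$ is then the only valid answer to its own query.

For (b) and (c), we reduce from Exact Cover by 3-Sets on a universe of size $p$. Let $N=2\binom p3$, and write numbers in base $N+1$, with one digit for each element and one for each triple. For every triple create two numbers, both with a 1 in the digit of that triple. The first also has a 1 in the digits of its three elements. These $N$ numbers, and hence the relation, depend only on $p$.

Given a collection $\mathcal C$ of triples, let $h=|\mathcal C|$. Let $g$ have a 1 in every element digit and in the digits of the triples of $\mathcal C$, and 0 elsewhere. No carries occur. So a subset with sum $g$ exists exactly when $\mathcal C$ contains an exact cover, and any such subset has $h$ members.

We can therefore decide the instance by running the query within its time bound and checking whether the answer has sum $g$. For (c), the data structure for the relation serves as the advice. ■

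Theorems 3 and 4 together show that, for a nontrivial query type, Problem 1 is solvable exactly for the strong guarantees. In particular, $\lceil n/2\rceil$ constraints can be kept exact and $\lceil n/2\rceil+1$ cannot.

### 5.2 Applications

**Corollary 1** *Fix $d$. Given a directed graph with $d$ non-negative integer costs per arc, one can compute the following in time polynomial in the input size and $1/\epsilon$. The output is a family of $s$–$t$ paths such that every $s$–$t$ path is matched or beaten by some member in at least $\lceil d/2\rceil$ costs, and is approximated by that member within $1+\epsilon$ in all costs.*

**Proof:** Unroll the graph into as many layers as it has nodes, allowing free waiting at $t$. Apply Theorem 2 with the majority guarantee. Removing cycles from the resulting walks increases no cost. ■

**Corollary 2** *Fix $n$. Suppose all constraints are upper bounds, profit is maximized, and at most one tuple per key may be chosen. An index constructible in time polynomial in $N$, $\log D$ and $1/\epsilon'$ gives, for every feasible query, an answer that violates no constraint and has profit at least*
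$$\frac{c_0}{1+\epsilon'}-\lfloor n/2\rfloor\, p_{\max},$$
*where $p_{\max}$ is the largest profit of a tuple. For unit profits, an index of polynomial construction time achieves $c_0-\lfloor n/2\rfloor$.*

**Proof:** Use Theorem 3 with $\epsilon=1/N$ and the guarantee "at least $\lceil n/2\rceil$ constraints". For each of the at most $\lfloor n/2\rfloor$ violated constraints $i$, delete from the answer a tuple with the largest value of $A_i$. The remaining sum is at most $(1-1/N)(1+1/N)c_i\le c_i$.

For unit profits take $\epsilon'=1/(N+1)$. The answer then has at least $c_0$ tuples before the deletions. ■

**Corollary 3** *Fix a number $m\ge2$ of unrelated machines, each with its own deadline.*

*(a) Suppose all jobs can be scheduled within the deadlines. In time polynomial in the input size and $1/\epsilon$, one can schedule all jobs so that at least $\lceil m/2\rceil$ machines finish on time and the others finish within $1+\epsilon$ times their deadlines.*

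*(b) In polynomial time one can meet all deadlines while scheduling at most $\lfloor m/2\rfloor$ fewer jobs than the maximum possible. Achieving a smaller loss is NP-hard.*

**Proof:** Create a tuple for each pair of a job and a machine, with the job as its key. Its value of $A_i$ is the processing time if the machine is $i$, and zero otherwise. Part (a) follows from Theorem 3, and the algorithm in (b) from Corollary 2.

For hardness, place $\lfloor m/2\rfloor$ copies of a Partition instance on disjoint pairs of machines. Each deadline is half the total of the instance, and each job is too long for the machines outside its pair. If a partition exists, all jobs can be scheduled. A schedule that omits fewer than $\lfloor m/2\rfloor$ jobs then contains a complete copy, which reveals a partition. ■

## 6 Related Work

OPAC queries and accurate answers are due to Guha et al. [8], who build on the $\epsilon$-Pareto sets of Papadimitriou and Yannakakis [12]. Package queries [4] are a later model for related set-valued queries. Herzel et al. [9] study Pareto sets that are exact in one designated criterion.

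The closest work is that of Bazgan, Herzel, Ruzika, Thielen and Vanderpooten [2]. They prove that general problems with $d$ objectives have polynomial-size approximation sets that are exact in $\lceil d/2\rceil$ objectives, where these objectives may vary from one solution to another. They call such sets *quasi-$\lceil d/2\rceil$-exact*, and show that $\lceil d/2\rceil$ cannot be increased. The threshold of one half is thus theirs.

Their proof applies the theorem of Alon et al. [1] on majority tournaments to all solutions in a grid cell. They also show that the gap oracle, which suffices for ordinary $\epsilon$-Pareto sets, does not suffice to compute partially exact ones in general. Our contribution is a polynomial-time construction for problems whose solutions are paths in an acyclic graph, together with the classification of all monotone guarantees. The families we construct are far larger than those whose existence they prove.

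Theorem 4 adapts their device of copying two opposed objectives. It also uses the familiar encoding of subset sum by two knapsack constraints [10]. Hardness of subset sum under preprocessing goes back to Lobstein [11]. Doubling the precision from round to round is the usual scaling method [6].

Deleting a few items to restore feasibility is also a known device [7]. In the setting of Corollary 2, the rounding of Grandoni and Zenklusen [7] loses $n$ times the largest profit. Without keys, Bringmann, Kulik and Węgrzycki [3] reduce this factor to $n-1$, up to an arbitrarily small relative error. For unrelated machines, the linear program of Potts [13] leaves up to $m-1$ jobs unassigned, against $\lfloor m/2\rfloor$ in Corollary 3.

## 7 Conclusions

For a fixed number of SUM constraints, we have determined which guarantees of exactness an OPAC index of fully polynomial cost can give. They are those that accept at least one side of every split of the criteria. The construction uses only dynamic programming and the exchange of pieces between paths, so it applies to other problems whose solutions are paths in an acyclic graph of polynomial size.

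We have not tried to reduce the exponent, and the algorithm is not practical as it stands. Two questions remain open. For the majority guarantee, a constant number of paths per cell suffices [1, 2], and we do not know whether so few can be found in polynomial time. We also do not know whether Theorem 1 extends to spanning trees or perfect matchings.

## References

[1] N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler. Dominating Sets in k-Majority Tournaments. *Journal of Combinatorial Theory, Series B*, 96, 2006.

[2] C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, and D. Vanderpooten. Approximating Multiobjective Optimization Problems: How Exact Can You Be? arXiv:2305.15142, 2023.

[3] K. Bringmann, A. Kulik, and K. Węgrzycki. Fine-Grained Complexity of Approximating Vector Knapsack: A Faster Algorithm and Equivalence with k-SUM in 2D. arXiv:2608.27600, 2026.

[4] M. Brucato, J. F. Beltran, A. Abouzied, and A. Meliou. Scalable Package Queries in Relational Database Systems. *Proceedings of the VLDB Endowment*, 9, 2016.

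[5] P. Erdős. On a Lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

[6] H. N. Gabow. Scaling Algorithms for Network Problems. *Journal of Computer and System Sciences*, 31, 1985.

[7] F. Grandoni and R. Zenklusen. Optimization with More than One Budget. arXiv:1002.2147, 2010.

[8] S. Guha, D. Gunopulos, N. Koudas, D. Srivastava, and M. Vlachos. Efficient Approximation of Optimization Queries Under Parametric Aggregation Constraints. *Proceedings of VLDB*, 2003.

[9] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten. One-Exact Approximate Pareto Sets. arXiv:1908.10561, 2019.

[10] A. Kulik and H. Shachnai. There Is No EPTAS for Two-Dimensional Knapsack. *Information Processing Letters*, 110, 2010.

[11] A. Lobstein. The Hardness of Solving Subset Sum with Preprocessing. *IEEE Transactions on Information Theory*, 36, 1990.

[12] C. Papadimitriou and M. Yannakakis. On the Approximability of Trade-offs and Optimal Access of Web Sources. *Proceedings of FOCS*, 2000.

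[13] C. N. Potts. Analysis of a Linear Programming Heuristic for Scheduling Unrelated Parallel Machines. *Discrete Applied Mathematics*, 10, 1985.
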